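\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\hks}{h_{\mathrm{KS}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\e}{\varepsilon}
\newcommand{\Hyp}[1]{$(\mathbf{H}^{#1})$}

\begin{document}

\title[Stabilizability and an entropy formula]{Stabilizability and an entropy formula for the space-distribution dependent nonlinear filters}
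\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear filter of a stationary ergodic McKean-Vlasov signal with smooth, arbitrarily degenerate coefficients, a bounded sensor and correlated noises. First, we bound the rate at which the observation reveals the initial state. The bound is the Kolmogorov-Sinai entropy of the flow of distributions plus the sum of those positive Lyapunov exponents which the unobserved noise cannot control. Next, we show that this bound is the supremum of the rate over additional sensors, provided that the distributions have densities and the controllable directions satisfy a regularity condition. Finally, we consider a signal which is at equilibrium or forgets its initial position, and add an injective position sensor with independent noise. If both terms of the bound vanish, the filter has a unique invariant law with the given barycenter at every gain. Under the density and regularity conditions the converse holds. These conditions cover every real-analytic system on a compact manifold at an ergodic equilibrium whose density has finite entropy.
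\end{abstract}

\maketitle

\section{Introduction}

A McKean-Vlasov stochastic differential equation (SDE) governs a typical member of a large interacting population, and its coefficients involve the distribution of the solution. The pair formed by the position and the distribution is a Markov process (cf.\ \cite{rrw}). Filtering problems for such signals were studied by Sen and Caines \cite{sc} for independent noises and by Liu and Qiao \cite{lq} for correlated noises. The latter paper derives the filtering equations on $\mR^n\times\cP_2(\mR^n)$, and shows that the laws of solutions to the Zakai equation satisfy a Fokker-Planck equation on a space of measures. It works on a finite time interval. We ask when the law of the normalized filter has a single steady state, that is, when prior information about the signal becomes worthless in the long run.

For the linear system $\dif X=AX\dif t+\sigma_0\dif W+\sigma_1\dif V$, $\dif Y=HX\dif t+\dif V$, the corresponding question has a classical answer. Under detectability, the algebraic Riccati equation has only one nonnegative solution exactly when $(A-\sigma_1H,\sigma_0)$ has no uncontrollable eigenvalue with positive real part (cf.\ \cite{lr}). This is Kalman's stabilizability condition, with neutral modes allowed. Unstable eigenvalues also appear in Bode-type formulas for filtering errors and information rates \cite{ficj,wlh}.

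The nonlinear theory starts from Kunita \cite{k71}, who introduced the minimal and maximal invariant laws of the filter. A gap in his uniqueness proof was found in \cite{bcl}. Van Handel proved uniqueness for signals that are ergodic in total variation and have nondegenerate observations \cite{vh1}, and showed that a trivial tail $\sigma$-field is not enough \cite{vh3}. Tong and van Handel treated nondegenerate bivariate chains \cite{tv1} and signals with a local form of total variation ergodicity \cite{tv2}. A nonlinear notion of observability is developed in \cite{vh2}, where a regularity property of the transition probabilities takes the place of controllability. To our knowledge, no criterion in terms of the uncontrollable modes of a nonlinear signal has been given. We provide one.

Let $W$ and $V$ be independent Brownian motions of dimensions $d$ and $m$, and consider
\begin{equation}\label{sys}
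\left\{\begin{array}{l}
\dif X_t=b(X_t,\mu_t)\dif t+\sigma_0(X_t,\mu_t)\dif W_t+\sigma_1(X_t,\mu_t)\dif V_t,\\
\dif Y_t=h(X_t,\mu_t)\dif t+\dif V_t.
\end{array}\right.
\end{equation}
Here $\mu_t=S_t\mu_0$ is the distribution at time $t$ of the McKean-Vlasov equation started from $\mu_0$, which may be unknown to the observer. We assume that the coefficients are Lipschitz and smooth in $x$ with bounded derivatives, that $\sigma_0,\sigma_1,h$ are bounded, and that $\Theta_t=(X_t,\mu_t)$ is stationary and ergodic with a finite second moment. No nondegeneracy is imposed on $\sigma_0$ or $\sigma_1$. The central quantity is the information rate
$$
\kappa=\lim_{T\to\infty}\frac1T I(\Theta_0;Y_{[0,T]}).
$$
The number $2\kappa$ is the largest difference between the mean square errors for $h$ of two steady states of the filter.

Substitute $\dif V=\dif Y-h\dif t$ in the signal equation, linearize in $x$, and take the quotient by the directions that $W$ can reach. Let $\lambda_1,\dots,\lambda_q$ be the Lyapunov exponents of this quotient, and let $\hks$ be the Kolmogorov-Sinai entropy of $(\mu_t)$. Theorem \ref{upper} states that
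\begin{equation}\label{main}
\kappa\leqslant \hks+\sum_{i=1}^q\lambda_i^+.
\end{equation}
Theorem \ref{formula} states that the right side equals the supremum of $\kappa$ over additional sensors. It needs the assumption \Hyp3, which asks for densities and for a finitely generated family of controllable directions that does not degenerate too strongly. Theorem \ref{unique} gives the criterion. An observable system for which the right side of \eqref{main} vanishes has a unique steady state. If the right side is positive and \Hyp3 holds, a sufficiently accurate additional position sensor produces at least two. For real-analytic systems on compact manifolds, at an ergodic equilibrium with a density of finite entropy, this is a necessary and sufficient condition for uniqueness at every gain, with no rank assumption (Corollary \ref{analyticcor}).

The first two theorems are counterparts of Ruelle's inequality \cite{ru} and Pesin's formula \cite{pe}. In the version of Pesin's formula for random maps due to Ledrappier and Young \cite{ly}, one conditions on all the noise. Here $W$ stays hidden, and the problem is to show that it erases exactly the controllable exponents. For the upper bound we reveal $W$ and samples of $X$ up to Gaussian errors of the same small size, which produces a Kalman filter in the limit. For the lower bound we show that the motion across the leaves of a singular foliation depends on $W$ only through a code of finite entropy. We then estimate volumes in the manner of Ma\~n\'e \cite{ma}. The use of relative entropy to compare two filters goes back to Clark, Ocone and Coumarbatch \cite{coc}.

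Section \ref{pre} collects notation and known tools, and Section \ref{frame} sets up the stationary filtering problem. The upper bound is proved in Section \ref{secupper} and the entropy formula in Section \ref{secformula}. Section \ref{secunique} contains the uniqueness criterion and two examples, and Section \ref{con} concludes.

The letter $C$ without an index stands for a positive constant that need not be the same at each occurrence.

\section{Preliminary}\label{pre}

This section fixes notation and recalls facts from information theory and ergodic theory.

\subsection{Notation}
We write $|\cdot|$ for Euclidean and operator norms and $A^*$ for the transpose of $A$. The position space $M$ is either $\mR^n$ or a compact connected smooth submanifold of $\mR^n$ without boundary. Fix a smooth map $p:\mR^n\to\mR^n$ with bounded derivatives that is the nearest point projection onto $M$ near $M$. For $x\in M$, $Dp(x)$ is the orthogonal projection onto $T_xM$.

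The space $\cP_2(M)$ of probability measures with a finite second moment carries the $2$-Wasserstein metric. We put $\mathsf E=M\times\cP_2(M)$, give $\cP(\mathsf E)$ the weak topology, and write $\langle\rho,F\rangle=\int F\dif\rho$. For a process $Y$, $Y_{[s,t]}$ is the path $(Y_r-Y_s)_{s\leqslant r\leqslant t}$ and $\sY_{s,t}$ is the $\sigma$-field it generates. All $\sigma$-fields are completed.

\subsection{Mutual information}
We denote mutual information by $I$, Shannon entropy by $H$ and differential entropy by $\Ent$. Random variables take values in Polish spaces. The chain rule and the data processing inequality are used without comment.

\begin{lemma}\label{info}
(i) $I(A;B)$ is lower semicontinuous under convergence in law of $(A,B)$. If $\sA_j\uparrow\sA$, then $I(\sA_j;B)\uparrow I(\sA;B)$. Also $H(\xi|\sA_j)\downarrow H(\xi|\sA)$ for countably valued $\xi$ with $H(\xi|\sA_1)<\infty$.

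(ii) If $O$ is conditionally independent of $(A,B)$ given $\Theta$, and $B'$ is a function of $B$, then $I(A;O|B)\leqslant I(\Theta;O|B')$.

(iii) Suppose an event concerning $(A,B,B')$ has probability at least $\alpha$. Suppose it has probability at most $\beta<1$ when $A$ is redrawn from its conditional law given $B'$, independently of $B$. Then $I(A;B|B')\geqslant\alpha\log(1/\beta)-\log2$.

(iv) Let $\dif Y_t=h_t\dif t+\dif V_t$, where $h$ is bounded and progressive and $V$ is a Brownian motion for some filtration. If $\sA\subset\sB$ are contained in the initial $\sigma$-field, then
$$
I(\sB;Y_{[0,T]}|\sA)=\frac12\int_0^T\mE\big|\mE[h_t|\sB\vee\sY_{0,t}]-\mE[h_t|\sA\vee\sY_{0,t}]\big|^2\dif t.
$$
\end{lemma}

Part (i) is standard (cf.\ \cite{pi}). Part (ii) follows from
$$
I(A;O|B)\leqslant I(\Theta;O|B)\leqslant I(\Theta,B;O|B')=I(\Theta;O|B').
$$
Part (iii) is data processing for the indicator of the event. Part (iv) is the formula of Duncan \cite{du} and Kadota, Zakai and Ziv \cite{kzz}, applied conditionally on $\sA$.

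\subsection{Lyapunov coordinates}\label{lyap}
Let $\theta$ be an invertible ergodic transformation of a probability space. A random variable $f>0$ is \emph{tempered} if $k^{-1}\log f\circ\theta^k\to0$ a.s.\ as $k\to\pm\infty$. This holds if $\log f$ is integrable.

Let $A$ be a random invertible matrix with $\log|A^{\pm1}|$ integrable, and let $\e>0$. The Oseledets-Pesin reduction theorem \cite[Theorem S.2.10]{km} gives a random matrix $P$, with $|P^{\pm1}|$ tempered, such that $(P\circ\theta)^{-1}AP$ is block diagonal. There is one block for each Lyapunov exponent $\lambda$. Its size is the multiplicity of $\lambda$, and its singular values lie in $[e^{\lambda-\e},e^{\lambda+\e}]$.

\section{The stationary filtering problem}\label{frame}

In this section we define the uncontrollable exponents and relate $\kappa$ to the invariant laws of the filter.

\subsection{The framework}
The following two assumptions are in force throughout.

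\smallskip
\noindent\Hyp1 The maps $b,\sigma_0,\sigma_1,h$ are Lipschitz on $\mR^n\times\cP_2(\mR^n)$ and smooth in $x$. Their $x$-derivatives of each positive order are bounded, and $\sigma_0,\sigma_1,h$ are bounded. The columns of $\sigma_0,\sigma_1$ and the Stratonovich drift of the signal are tangent to $M$.

\smallskip
Stratonovich corrections are always computed with the distribution variable frozen. Under \Hyp1 the McKean-Vlasov equation defines a semiflow $S_t$ on $\cP_2(M)$, and \eqref{sys} with $\mu_t=S_t\mu_0$ defines a Markov process $\Theta$ from every point of $\mathsf E$.

\smallskip
\noindent\Hyp2 The measure $\varpi(\dif x,\dif\nu)=\nu(\dif x)\mathfrak m(\dif\nu)$ is an ergodic invariant probability measure of $\Theta$, and $\int|x|^2\dif\varpi<\infty$.

\smallskip
The signal is \emph{at equilibrium} if $\mathfrak m$ is a Dirac mass. Let $\hks\in[0,\infty]$ be the Kolmogorov-Sinai entropy of $S_1$ with respect to $\mathfrak m$.

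We realize $\Theta$ and the increments of $W,V,Y$ as a stationary process indexed by $\mR$, with $\Theta_0\sim\varpi$ and natural filtration $(\sF_t)$. The shift flow $(\theta_t)$ is ergodic, so $\theta_t$ is ergodic for all but countably many $t$. A change of the time unit multiplies all the rates below by the same factor. We may therefore assume that $\theta=\theta_1$ is ergodic.

The signal solves
\begin{equation}\label{inv}
\dif x_t=(b-\sigma_1h)(x_t,\mu_t)\dif t+\sigma_0(x_t,\mu_t)\dif W_t+\sigma_1(x_t,\mu_t)\dif Y_t.
\end{equation}
Let $B_0$ be the Stratonovich drift of \eqref{inv}. On each interval $[0,T]$, Girsanov's theorem gives an equivalent measure $\tilde\mP$ under which $(W,Y)$ is a Brownian motion independent of $\sF_0$. Both densities have all moments. Hence \eqref{inv} generates a smooth flow determined by $(\mu_0,W,Y)$, with the usual moment bounds and smooth dependence on parameters \cite{k90}. Let $J_{s,t}$ be the derivative at $X_s$ of the flow from time $s$ to time $t$, and put $J_t=J_{0,t}$. It maps $T_{X_s}M$ onto $T_{X_t}M$.

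Define the \emph{controllable subspace}
$$
E_t=\operatorname{span}\{J_{t,s}^{-1}\sigma_0(\Theta_s)u:\ s\geqslant t,\ u\in\mR^d\}\subset T_{X_t}M.
$$
For $t\geqslant0$ we have $J_t^{-1}E_t\subset E_0$, and $\dim E_t$ has the same law as $\dim E_0$. Thus $J_tE_0=E_t$ a.s., and by ergodicity the dimension is a constant $r$. Put $q=\dim M-r$.

\begin{definition}
The \emph{uncontrollable exponents} $\lambda_1\geqslant\dots\geqslant\lambda_q$ are the Lyapunov exponents of the maps $T_{X_0}M/E_0\to T_{X_k}M/E_k$ induced by $J_k$. We put $\chi=\sum_i\lambda_i^+$. The system is \emph{stabilizable} if $\hks=0$ and $\chi=0$.
\end{definition}

Because the noises are correlated, these exponents depend on $h$ through the term $\sigma_1h$.

An \emph{extension} of \eqref{sys} appends a finite-dimensional channel $\dif Y'=h'(\Theta)\dif t+\dif V'$ to the observation. Here $h'$ obeys the conditions imposed on $h$, and $V'$ is a new independent Brownian motion. An extension is again of the form \eqref{sys}. It has the same equation \eqref{inv}, and so the same $\hks$ and $\chi$.

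Fix a smooth vector-valued function $g$ on $\mR^n$, bounded with all its derivatives and injective on $M$. The extension with $h'(x,\nu)=\gamma g(x)$ is called the \emph{system with gain $\gamma$}.

\subsection{Invariant laws of the filter}
For $\rho\in\cP(\mathsf E)$, let $\mP^\rho$ be the law of \eqref{sys} with $\Theta_0\sim\rho$. Let $\Phi_t(\rho,Y)$ be a jointly measurable version of $\mP^\rho(\Theta_t\in\cdot\,|\sY_{0,t})$. For $\rho=\nu\otimes\delta_\nu$ this is the space-distribution dependent filter of \cite{lq}.

Suppose that the noises after time $0$ are independent of $\sA\vee\sigma(\Theta_0)$, and put $\Lambda_0=\mP(\Theta_0\in\cdot\,|\sA)$. Then the conditional law of the system given $\sA$ is $\mP^{\Lambda_0}$, and
\begin{equation}\label{rec}
\Lambda_t:=\mP(\Theta_t\in\cdot\,|\sA\vee\sY_{0,t})=\Phi_t(\Lambda_0,Y).
\end{equation}
In particular the filter is a Markov process on $\cP(\mathsf E)$.

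\begin{definition}
A \emph{steady state} is an invariant law $\Xi$ of this Markov process with barycenter $\int\rho\,\Xi(\dif\rho)=\varpi$. The filter is \emph{uniquely ergodic} if there is exactly one steady state.
\end{definition}

Following Kunita \cite{k71}, set
$$
\sG_t=\bigcap_{s<t}(\sF_s\vee\sY_{s,t}),\qquad \Lambda_t^-=\mP(\Theta_t\in\cdot\,|\sY_{-\infty,t}),\qquad \Lambda_t^+=\mP(\Theta_t\in\cdot\,|\sG_t).
$$
Note that $\sY_{-\infty,t}\subset\sG_t\subset\sF_t$ and that $\mu_t$ is $\sG_t$-measurable. Part (i) of the next lemma is Kunita's comparison argument (see also the appendix of \cite{vh3}).

\begin{lemma}\label{kunita}
(i) The laws of $\Lambda_0^\pm$ are steady states. The filter is uniquely ergodic if and only if $\Lambda_0^+=\Lambda_0^-$ a.s. In that case the law of the filter converges weakly to the steady state from every initial law with barycenter $\varpi$.

(ii) The limit $\kappa$ exists and equals $\frac12\mE|\langle\Lambda_0^+-\Lambda_0^-,h\rangle|^2$. The largest difference between the errors $\mE|h(\Theta_t)-\langle\Lambda_t,h\rangle|^2$ of two steady states is $2\kappa$.

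(iii) If $\kappa=0$, then a.s.\ $Y_{[0,\infty)}$ has the same law under $\mP^{\Lambda_0^+}$ and $\mP^{\Lambda_0^-}$.
\end{lemma}

\begin{proof}
Under $\tilde\mP$, $\sY_{0,t}$ is independent of $\sF_0$. Adjoining an independent $\sigma$-field commutes with decreasing intersections, so $\sG_t=\sG_0\vee\sY_{0,t}$. By \eqref{rec}, both $\Lambda^\pm$ are stationary versions of the filter.

Let $F$ be bounded. By stationarity, the Markov property and martingale convergence,
\begin{equation}\label{conv}
\begin{split}
\mE[F(\Theta_t)|\sY_{0,t}]-\langle\Lambda_t^-,F\rangle&\to0,\\
\mE[F(\Theta_t)|\Theta_0,\sY_{0,t}]-\langle\Lambda_t^+,F\rangle&\to0
\end{split}
\end{equation}
in $L^2$ as $t\to\infty$. Let $\Xi_0$ have barycenter $\varpi$. Draw $\Lambda_0$ from $\Theta_0$ and independent randomness so that $(\Lambda_0,\Theta_0)$ has law $\Xi_0(\dif\rho)\rho(\dif z)$. Then $\langle\Lambda_t,F\rangle$ is the projection of $F(\Theta_t)$ onto a $\sigma$-field between $\sY_{0,t}$ and $\sigma(\Lambda_0,\Theta_0)\vee\sY_{0,t}$. The projections onto these two fields are the conditional expectations in \eqref{conv}.

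If $\Lambda^+_0=\Lambda^-_0$, it follows that $\langle\Lambda_t-\Lambda_t^-,F\rangle\to0$ in $L^2$ for every $F$. This gives convergence and uniqueness. Otherwise, for some $F$,
$$
\mE\langle\Lambda_0^+,F\rangle^2-\mE\langle\Lambda_0^-,F\rangle^2=\mE\langle\Lambda_0^+-\Lambda_0^-,F\rangle^2>0,
$$
and the two steady states differ. This proves (i).

The formula for $\kappa$ follows from Lemma \ref{info} (iv) and \eqref{conv}. The comparison of projections places the error of any steady state between those of $\Lambda^+$ and $\Lambda^-$, which proves (ii).

Finally, Lemma \ref{info} (iv) gives $I(\sG_0;Y_{[0,T]}|\sY_{-\infty,0})=\kappa T$. If $\kappa=0$, the future observation therefore has the same conditional law given $\sG_0$ as given $\sY_{-\infty,0}$. This is (iii).
\end{proof}

\section{An upper bound for the information rate}\label{secupper}

In this section we prove \eqref{main}. For an integer $N\geqslant1$, put $\Pi=Dp(X_0)$ and
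$$
C_N=\int_0^NJ_{s,N}(\sigma_0\sigma_0^*)(\Theta_s)J_{s,N}^*\dif s,\qquad
\Delta_N=\log\frac{\det(I_n+C_N+J_N\Pi J_N^*)}{\det(I_n+C_N)}.
$$

\begin{theorem}\label{upper}
Under \Hyp1 and \Hyp2,
$$
\kappa\leqslant\hks+\inf_{N\geqslant1}\frac{\mE\Delta_N}{2N}\leqslant\hks+\chi.
$$
\end{theorem}

We give the observer some artificial data. Let $W'$ be a $d$-dimensional Brownian motion and $\xi_0,\xi_1,\dots$ standard Gaussian vectors in $\mR^n$, independent of each other and of the system. For $0<\delta<1$ set
$$
U=\sqrt{1-\delta^2}\,W-\delta W',\qquad U'=\delta W+\sqrt{1-\delta^2}\,W'.
$$
These are independent Brownian motions, and $W=\sqrt{1-\delta^2}\,U+\delta U'$. Define
$$
R_k=X_{kN}+\delta\xi_k,\qquad O_k=\big(U_{[(k-1)N,kN]},\,Y_{[(k-1)N,kN]},\,R_k\big).
$$

\begin{lemma}\label{block}
$\limsup_{\delta\to0}I(X_0;O_1|R_0,\mu_0)\leqslant\frac12\mE\Delta_N$.
\end{lemma}

\begin{proof}
All paths in this proof are restricted to $[0,N]$. The quantity to be estimated equals
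\begin{equation}\label{three}
I(X_0;U,Y|R_0,\mu_0)+\Ent(R_1|R_0,\mu_0,U,Y)-\Ent(R_1|\Theta_0,U,Y).
\end{equation}
Both differential entropies are finite, since $\mE|X_N|^2<\infty$.

\emph{Step 1.} The first term is at most
$$
I(X_0;W,Y|R_0,\mu_0)=I(X_0,\mu_0;W,Y)-I(R_0,\mu_0;W,Y).
$$
The two terms on the right are finite by Lemma \ref{info} (iv). Since $R_0\to X_0$, lower semicontinuity shows that their difference tends to $0$.

\emph{Step 2.} Solve \eqref{inv} with $U$ in place of $W$. Let $\bar X$ be the solution from $X_0$ and $\hat X$ the solution from $p(R_0)$. We have $W-U=\delta W'+O(\delta^2)W$. Differentiation in $\delta$ gives, in every $L^k$ with $k<\infty$,
\begin{equation}\label{lin}
\frac{X_N-\bar X_N}\delta\to\eta,\qquad \frac{X_N-\hat X_N}\delta\to\eta-J_N\Pi\xi_0,
\end{equation}
and also $\sup_{t\leqslant N}\mE|X_t-\bar X_t|^2=O(\delta^2)$. Here $\eta$ is the value at time $N$ of the solution to the linearization of \eqref{inv}, started from $0$ and forced by $\sigma_0(\Theta_s)\dif W'_s$. Since $W'$ has zero covariation with $(W,Y)$, variation of constants gives
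$$
\eta=J_N\int_0^NJ_s^{-1}\sigma_0(\Theta_s)\dif W'_s.
$$
Given $(\Theta_0,W,Y)$, the vector $\eta$ is centered Gaussian with covariance $C_N$ and is independent of $\xi_0,\xi_1$.

Put $\Sigma=I_n+C_N+J_N\Pi J_N^*$. Define $\hat\Sigma\geqslant I_n$ by the same formula along $\hat X$, with $Dp(R_0)Dp(R_0)^*$ in place of $\Pi$. Then $\hat X_N$ and $\hat\Sigma$ are functions of $(R_0,\mu_0,U,Y)$, and $\hat\Sigma\to\Sigma$ in every $L^k$. Comparison with the Gaussian density of mean $\hat X_N$ and covariance $\delta^2\hat\Sigma$ yields
$$
\Ent(R_1|R_0,\mu_0,U,Y)\leqslant\frac n2\log(2\pi\delta^2)+\frac12\mE\log\det\hat\Sigma+\frac12\mE\Big|\hat\Sigma^{-1/2}\frac{R_1-\hat X_N}\delta\Big|^2.
$$
By \eqref{lin}, $(R_1-\hat X_N)/\delta$ converges to $\eta-J_N\Pi\xi_0+\xi_1$, whose conditional covariance is $\Sigma$. So the last expectation tends to $n$, and
\begin{equation}\label{entup}
\Ent(R_1|R_0,\mu_0,U,Y)\leqslant\Ent(\delta\xi_1)+\tfrac12\mE\log\det\Sigma+o(1).
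\end{equation}

\emph{Step 3.} Since $X_N$ is a function of $(\Theta_0,U,U',Y)$,
$$
\Ent(R_1|\Theta_0,U,Y)-\Ent(\delta\xi_1)=I(U';R_1|\Theta_0,U,Y).
$$
The path $U'$ is independent of $(\Theta_0,U)$, and $\bar X_N$ is a function of $(\Theta_0,U,Y)$. Hence the right side equals
$$
I\Big(U';\frac{R_1-\bar X_N}\delta,\Theta_0,U,Y\Big)-I(U';Y|\Theta_0,U).
$$
The variable $h(\bar X_t,\mu_t)$ is measurable with respect to $\sigma(\Theta_0,U)\vee\sY_{0,t}$. So Lemma \ref{info} (iv) bounds the subtracted term by
$$
\frac12\int_0^N\mE|h(X_t,\mu_t)-h(\bar X_t,\mu_t)|^2\dif t=O(\delta^2).
$$
By \eqref{lin} and lower semicontinuity, the other term has lower limit at least
$$
I(W';\eta+\xi_1,\Theta_0,W,Y)=I(W';\eta+\xi_1|\Theta_0,W,Y)=\tfrac12\mE\log\det(I_n+C_N).
$$
Inserting this, \eqref{entup} and Step 1 into \eqref{three} proves the lemma.
\end{proof}

The next lemma shows that the controllable directions do not contribute to the growth of $\Delta_N$. It needs no moment bound on the inverse of a Gramian.

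\begin{lemma}\label{growth}
$\limsup_{N\to\infty}\mE\Delta_N/N\leqslant2\chi$.
\end{lemma}

\begin{proof}
Put $\|v\|_N=|(I_n+C_N)^{-1/2}v|\leqslant|v|$. For an integer $L$, call $k$ \emph{good} if
$$
\int_k^{k+L}J_{k,s}^{-1}(\sigma_0\sigma_0^*)(\Theta_s)(J_{k,s}^{-1})^*\dif s\geqslant L^{-1}\Pi_{E_k},
$$
where $\Pi_{E_k}$ is the orthogonal projection onto $E_k$. These integrals increase with $L$, and their range is eventually $E_k$. We may thus fix $L$ such that $0$ is good with positive probability. If $k\leqslant N-L$ is good, then $C_N\geqslant L^{-1}J_{k,N}\Pi_{E_k}J_{k,N}^*$. Hence $\|J_{k,N}e\|_N\leqslant\sqrt L|e|$ for $e\in E_k$.

For $0\leqslant k\leqslant N$, let $k'$ be the first good integer in $[k,N-L]$, or $N$ if there is none. Birkhoff's theorem gives $\max_k(k'-k)=o(N)$ a.s. Applied to $\log^+|J_{j,j+1}|$, it then gives $\max_k|J_{k,k'}|\leqslant e^{o(N)}$. Since $J_{k,k'}E_k=E_{k'}$, we obtain
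\begin{equation}\label{ctrl}
\|J_{k,N}e\|_N\leqslant e^{o(N)}|e|,\qquad e\in E_k,
\end{equation}
uniformly in $0\leqslant k\leqslant N$.

Let $v\in T_{X_0}M$, and let $v_k$ be the component of $J_kv$ orthogonal to $E_k$. Put $e_0=v-v_0$ and $e_k=J_{k-1,k}v_{k-1}-v_k$. Then $e_k\in E_k$, $|e_k|\leqslant|J_{k-1,k}||v_{k-1}|$ for $k\geqslant1$, and
$$
J_Nv=v_N+\sum_{k=0}^NJ_{k,N}e_k.
$$
If $k^{-1}\log|v_k|\to\lambda\in[-\infty,\infty)$, then \eqref{ctrl} gives $\|J_Nv\|_N\leqslant e^{\lambda^+N+o(N)}$.

By Oseledets' theorem, there is an orthonormal basis $(v^i)$ of $T_{X_0}M$ consisting of $r$ vectors of $E_0$ and $q$ vectors for which these limits are $\lambda_1,\dots,\lambda_q$. Hadamard's inequality gives
$$
\Delta_N=\log\det\big(I_n+\Pi J_N^*(I_n+C_N)^{-1}J_N\Pi\big)\leqslant\sum_i\log\big(1+\|J_Nv^i\|_N^2\big).
$$
Thus $\limsup\Delta_N/N\leqslant2\chi$ a.s. Moreover, $0\leqslant\Delta_N\leqslant n\log2+2n\sum_{j<N}\log^+|J_{j,j+1}|$. So $\Delta_N/N$ is bounded in $L^2$, and we may take expectations.
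\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $N$, $\delta$ and a finite Borel partition of $\cP_2(M)$. Let $\zeta_k$ be the atom containing $\mu_{kN}$, and put $\zeta=(\zeta_0,\dots,\zeta_{K-1})$. The distribution evolves deterministically. Therefore, given $\Theta_{(k-1)N}$, the block $O_k$ is independent of $(\Theta_0,\zeta,R_0,O_1,\dots,O_{k-1})$. Apply the chain rule, and then Lemma \ref{info} (ii) with $B'=(R_{k-1},\zeta_{k-1})$. By stationarity,
$$
I(\Theta_0;Y_{[0,KN]})\leqslant H(\zeta)+I(X_0;R_0)+K\,I(\Theta_0;O_1|R_0,\zeta_0).
$$
Here $I(X_0;R_0)<\infty$. Dividing by $K$ and letting $K\to\infty$, we get
$$
N\kappa\leqslant N\hks+I(\Theta_0;O_1|R_0,\zeta_0).
$$
The last term is $I(\Theta_0;O_1)-I(R_0,\zeta_0;O_1)$, and
$$
I(\Theta_0;O_1)\leqslant I(\Theta_0;W_{[0,N]},Y_{[0,N]})+I(X_N;R_1)<\infty.
$$
Let the partitions increase to the Borel $\sigma$-field. By Lemma \ref{info} (i), that term converges to $I(X_0;O_1|R_0,\mu_0)$. Letting $\delta\to0$ and using Lemma \ref{block} gives the first inequality. Lemma \ref{growth} gives the second.
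\end{proof}

\section{The entropy formula}\label{secformula}

In this section we show that Theorem \ref{upper} is sharp under the following assumption, and verify the assumption for analytic systems.

\smallskip
\noindent\Hyp3 For $\mathfrak m$-a.e.\ $\nu$, the measure $\nu$ is absolutely continuous with respect to the volume of $M$. Moreover, there are vector fields $Z=(Z_1,\dots,Z_l)$ on $M$, bounded with all their derivatives, such that:
\begin{enumerate}
\item[(a)] The columns of $\sigma_0(\cdot,\nu)$, and the brackets of each $Z_i$ with the $Z_j$, with $B_0(\cdot,\nu)$ and with the columns of $\sigma_1(\cdot,\nu)$, are linear combinations of $Z_1,\dots,Z_l$. The coefficients are measurable in $\nu$, smooth in $x$, and bounded with all their $x$-derivatives uniformly in $\nu$.
\item[(b)] The rank of $Z(x)$ is at most $r$ everywhere, the range of $Z(X_0)$ is $E_0$ a.s., and $\mE|\log\varrho(X_0)|<\infty$. Here $\varrho(x)$ is the minimum of $1$ and the $r$-th largest singular value of $Z(x)$, and $\varrho=1$ if $r=0$.
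\end{enumerate}

Write $\kappa(\gamma)$ for the information rate of the system with gain $\gamma$.

\begin{theorem}[The entropy formula]\label{formula}
Under \Hyp1--\Hyp3,
$$
\sup_{\rm extensions}\kappa=\hks+\sum_{i=1}^q\lambda_i^+.
$$
Moreover, $\kappa(\gamma)$ is nondecreasing and $\lim_{\gamma\to\infty}\kappa(\gamma)\geqslant\chi$, with equality if $\hks=0$.
\end{theorem}

\subsection{The motion along the leaves}
By Hermann's theorem \cite{he}, a finitely generated module of vector fields that is closed under brackets is integrable. Thus $M$ is partitioned into connected immersed submanifolds, called \emph{leaves}, whose tangent spaces are the ranges of $Z(x)$. By uniqueness for ordinary differential equations, a solution of $\dot x=Z(x)a(t)$ with integrable $a$ stays in one leaf and is continuous in the topology of that leaf.

Let $\psi$ be the time-one map of $\dif x=B_0\dif t+\sigma_1\circ\dif Y$. It is determined by $(\mu_0,Y_{[0,1]})$.

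\begin{lemma}\label{leaf}
Assume \Hyp3. The map $\psi$ sends each leaf into a leaf. There is a smooth map $\operatorname{Exp}:M\times\mR^l\to M$, with first and second derivatives bounded by $e^{C(1+|u|^2)}$, such that $\operatorname{Exp}(x,u)$ lies in the leaf of $x$ and
$$
X_1=\operatorname{Exp}(\psi(X_0),u_0).
$$
Here $u_0$ is a measurable function of $(\psi(X_0),X_1)$, and $\mE|u_0|^2<\infty$.
\end{lemma}

\begin{proof}
Write $[Z_j,Z_i]=\sum_kc_{ji}^kZ_k$ with $c^k_{ji}=-c^k_{ij}$, and consider
\begin{equation}\label{geo}
\dot x=Z(x)u,\qquad \dot u_i=\sum_{j,k}c_{ji}^k(x)u_ju_k.
\end{equation}
By antisymmetry $|u|$ is conserved, so solutions are global. Let $\operatorname{Exp}(x,u)$ be the position at time $1$. The derivative bounds follow from Gronwall's inequality.

Give each leaf the Riemannian metric whose cometric is $\sum_iZ_i\otimes Z_i$. The vector $Z(x)a$ then has length at most $|a|$. Hamilton's equations show that a geodesic with momentum $\pi$ solves \eqref{geo} with $u_i=\langle\pi,Z_i\rangle$, and its speed is $|u|$. Since solutions of \eqref{geo} are global and continuous in the leaf, each leaf is geodesically complete. By the Hopf-Rinow theorem, any two points $x,x'$ of a leaf satisfy $x'=\operatorname{Exp}(x,u)$ for some $u$ whose norm is their distance in the leaf.

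For $\tau\in[0,1]$ let $x^\tau$ be the flow of
$$
\dif x=B_0\dif t+\tau\sigma_0\circ\dif W+\sigma_1\circ\dif Y=:\sum_\alpha B_\alpha^\tau\circ\dif N^\alpha.
$$
By \Hyp3 (a), $\sigma_0=Z\beta$ and $[B^\tau_\alpha,Z]=Z\beta^\tau_\alpha$, where the matrices $\beta,\beta_\alpha^\tau$ are bounded with their $x$-derivatives. Along $x^\tau$, solve
\begin{align*}
\dif Q&=-\sum_\alpha\beta_\alpha^\tau Q\circ\dif N^\alpha,&Q_0&=I_l,\\
\dif a&=-\sum_\alpha\beta_\alpha^\tau a\circ\dif N^\alpha+\beta\circ\dif W,&a_0&=0.
\end{align*}
By the chain rule, $Z(x^\tau)Q$ and $Z(x^\tau)a$ solve the variational equations in the initial point and in $\tau$, respectively. Hence
\begin{equation}\label{var}
D_xx_t^\tau\,Z(x)=Z(x_t^\tau)Q_t,\qquad\partial_\tau x_t^\tau=Z(x_t^\tau)a_t.
\end{equation}
The matrix $Q_t$ is invertible. Both $Q_1$ and $a_1$ are continuous in $(x,\tau)$, and their moments are bounded uniformly in $x$, $\tau$ and $\mu_0$.

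The first identity with $\tau=0$ shows that $\psi$ sends leaves into leaves. The second shows that $\tau\mapsto x_1^\tau(X_0)$ joins $\psi(X_0)$ to $X_1$ inside a leaf. Its length is at most $\int_0^1|a_1|\dif\tau$, which is square integrable. It remains to select measurably a vector $u_0$ of least norm with $X_1=\operatorname{Exp}(\psi(X_0),u_0)$.
\end{proof}

\subsection{The motion across the leaves}
The leaves may be dense, so there need not be a quotient manifold. The next lemma is a substitute for it. In what follows, a subscript $k$ on $c$, $\Gamma$ or $G$ denotes the shift by $\theta^k$.

\begin{lemma}\label{code}
Assume \Hyp3 and $q\geqslant1$. There are a Borel map $w:M\to\mR^q$, a countably valued function $c_0$ of the paths $(\Theta,Y)$ with $H(c_0)<\infty$, and a function $\Gamma_0\geqslant1$ of $c_0$ with $\mE\log\Gamma_0<\infty$. For each value $c$ of $c_0$ there is a smooth map $G^c$ from an open subset of $\mR^q$ to $\mR^q$, determined by $(c,\mu_0,Y_{[0,1]})$. With $w_k=w(X_k)$ and $G_0=G^{c_0}$, they satisfy:

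(i) $G_0(w_0)=w_1$. The map $G_0$ is defined on the closed ball of radius $1/\Gamma_0$ about $w_0$, and $|DG_0|+|D^2G_0|\leqslant\Gamma_0$ there.

(ii) For $A=DG_0(w_0)$, the variables $\log|A^{\pm1}|$ are integrable, and the Lyapunov exponents of $A$ are $\lambda_1,\dots,\lambda_q$.

(iii) The conditional law of $w_0$ given $\mu_0$ is absolutely continuous.
\end{lemma}

\begin{proof}
\emph{Step 1: charts.} Let $\varrho(y)>0$. Choose linear isometries $K_y$ from $\mR^r$ onto $(\ker Z(y))^\perp$, and $N_y$ from $\mR^q$ onto the orthogonal complement of the range of $Z(y)$ in $T_yM$. Let $\Psi_y(z,w)$ be the image of $p(y+N_yw)$ under the time-one flow of the vector field $ZK_yz$. On a fixed ball about $0$, the derivatives of $\Psi_y$ up to order three are bounded uniformly in $y$. The least singular value of $D\Psi_y(0)$ is at least $\varrho(y)$.

By the inverse function theorem, $\Psi_y$ has a local inverse on the ball of radius $\varrho(y)^2/C$ about $y$ in $M$, with first and second derivatives at most $C\varrho(y)^{-3}$. Let $v_y$ be the $w$-component of this inverse. Each map $\Psi_y(\cdot,w)$ is locally an $r$-dimensional immersion into a leaf, and leaves have dimension at most $r$. Thus the kernel of $Dv_y(x)$ is the range of $Z(x)$. In particular, $v_y$ is locally constant on each leaf, and so takes only countably many values on it.

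Put $j(x)=\lceil2|\log_2\varrho(x)|\rceil+j_0$ for a large constant $j_0$. Partition $\{\varrho>0\}$ according to the value of $j(x)$ and the dyadic cube of side $2^{-j(x)}$ containing $x$. Choose one point in each atom, and let $y(x)$ be the point chosen in the atom of $x$. Then $\varrho(y(x))$ is comparable to $\varrho(x)$, and the domain of $v_{y(x)}$ contains a ball of radius $\varrho(x)^2/C$ about $x$.

Set $w(x)=v_{y(x)}(x)$ on $\{\varrho>0\}$ and $w=0$ elsewhere, and put $y_k=y(X_k)$. Since $\mE j(X_0)<\infty$ and $\mE|X_0|^2<\infty$, we have $H(y_0)<\infty$. The maps $v_y$ are submersions, so (iii) holds.

\emph{Step 2: the code.} Write $X_0=\Psi_{y_0}(z_0,w_0)$ using the local inverse, and consider
$$
F(z,w,u)=v_{y_1}\big(\operatorname{Exp}(\psi(\Psi_{y_0}(z,w)),u)\big).
$$
Then $F(z_0,w_0,u_0)=w_1$. Let $K_\psi$ be the supremum of $|D\psi|+|D^2\psi|$ on the unit ball about $X_0$; it has all moments. By the chain rule we can choose a power of two $\Gamma_0\geqslant1$ with
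$$
\log\Gamma_0\leqslant C\big(1+|u_0|^2+\log^+K_\psi+|\log\varrho(X_1)|\big)
$$
and the following property. On the product of the closed balls of radius $1/\Gamma_0$ about $z_0$, $w_0$ and $u_0$, the map $F$ is defined and $|DF|+|D^2F|\leqslant\Gamma_0$. The displayed bound shows that $\log\Gamma_0$ is integrable.

For fixed $w$, Lemma \ref{leaf} shows that the argument of $v_{y_1}$ stays in a single leaf. So $F(\cdot,w,\cdot)$ is continuous and countably valued on a connected set, and is therefore constant.

Let $(z',u')$ be a point of the lattice $((r+l+1)\Gamma_0)^{-1}\mathbb Z^{r+l}$ nearest to $(z_0,u_0)$. Define
$$
c_0=(y_0,y_1,\Gamma_0,z',u'),\qquad G^{c_0}=F(z',\cdot,u'),
$$
the latter on its natural open domain. Then (i) holds. Moreover,
$$
H(c_0)\leqslant2H(y_0)+C\big(1+\mE\log\Gamma_0+\mE\log(1+|u_0|)\big)<\infty.
$$

\emph{Step 3: the derivative.} Let $\varphi$ be the time-one map of \eqref{inv}. Condition on $(\mu_0,W_{[0,1]},Y_{[0,1]})$. This fixes $\varphi$ and all the maps $G^c$. The conditional law of $X_0$ is absolutely continuous, because under $\tilde\mP$ it is $\mu_0$.

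Two smooth maps have equal derivatives at almost every point at which they are equal. Apply this to $v_{y'}\circ\varphi$ and $G^c\circ v_y$, for each of the countably many values $c=(y,y',\dots)$. For $c=c_0$ the two maps agree at $X_0$, so a.s.
$$
Dv_{y_1}(X_1)J_1=A\,Dv_{y_0}(X_0)\quad\text{on }T_{X_0}M.
$$
The map $Dv_{y_0}(X_0)$ induces an isomorphism $T_{X_0}M/E_0\to\mR^q$. Its norm is at most $C\varrho(X_0)^{-3}$ and the norm of its inverse is at most $C$. Thus $A$ is conjugate to the quotient cocycle by maps whose logarithmic norms, and those of their inverses, are integrable. This proves (ii).
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lower}
Assume \Hyp3. Let $Y^1,Y^2,\dots$ be the observations of successive extensions, and suppose that the path of $X$ is measurable with respect to $\bigvee_j\sY^j_{-\infty,\infty}$. Then
$$
\sup_j\liminf_{K\to\infty}\frac1KI(X_0;Y^j_{[0,K]}|\mu_0)\geqslant\chi.
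$$
\end{lemma}

\begin{proof}
We may assume $\chi>0$. Take $\e>0$ smaller than $1/4$, than $\chi/(q+3)$, and than one third of the least positive exponent.

\emph{Step 1: a set of small volume.} Apply Subsection \ref{lyap} to $A$ on the factor generated by $(\Theta,Y)$, and put $P_k=P\circ\theta^k$. In the resulting coordinates write vectors as $(v^+,v^-)$, where $v^+$ corresponds to the positive exponents. The reduced matrix expands $v^+$ by at least $e^{2\e}$, with determinant of modulus at least $e^{\chi-q\e}$. It expands $v^-$ by at most $e^\e$.

The reduced matrices lie in a compact set. So there is a constant $\e'>0$ such that every matrix within $\e'$ of one of them has the following properties. It preserves the cone $\{|v^-|\leqslant|v^+|\}$ and does not decrease $|v^+|$ in this cone. On any subspace of the cone that is a graph over the $v^+$-space, its Jacobian in the $v^+$-coordinates is at least $e^{\chi-(q+1)\e}$.

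The variable $f=\sqrt q\,\Gamma_0\max(1,|P_0||P_1^{-1}|/\e')$ is tempered. Hence
$$
\ell_k=\max_{i\in\mathbb Z}\big(\lceil\log_2f\circ\theta^{k+i}\rceil-|i|\big)
$$
is finite and stationary, with $|\ell_{k+1}-\ell_k|\leqslant1$ and $2^{\ell_0}\geqslant f$. Let $D_k$ be the dyadic cube of side $2^{-\ell_k}$ containing $w_k$. By Lemma \ref{code} (i), $G_k$ is defined on $D_k$, and there $P_{k+1}^{-1}DG_kP_k$ is within $\e'$ of the reduced matrix. Put
$$
\mathcal B_K=\{w\in D_0:\ G_{k-1}\circ\dots\circ G_0(w)\in D_k\text{ for }1\leqslant k\leqslant K\}.
$$
This set contains $w_0$.

Consider a slice of $P_0^{-1}\mathcal B_K$ on which $v^-$ is constant. The cubes are convex, so by the mean value theorem the difference of two orbits from the slice remains in the cone, and its $v^+$-component does not decrease in norm. Thus the map from the slice to the $v^+$-coordinate at time $K$ is injective. Its Jacobian is at least $e^{K(\chi-(q+1)\e)}$, and its image has diameter at most $|P_K^{-1}|=e^{o(K)}$. The change of variables formula and Fubini's theorem give, a.s.\ for all large $K$,
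\begin{equation}\label{vol}
\operatorname{Leb}(\mathcal B_K)\leqslant e^{-K(\chi-(q+2)\e)}.
\end{equation}

\emph{Step 2: the observer nearly knows this set.} Put $\omega_k=(c_{k-1},D_k)$ and $\sO^j_{s,t}=\sigma(\mu_s)\vee\sY^j_{s,t}$. Given $(c_0,D_0,\mu_0,Y_{[0,1]})$, the cube $D_1$ meets the known set $G_0(D_0)$. This set has diameter at most $\sqrt q\,\Gamma_02^{-\ell_0}$, and $|\ell_1-\ell_0|\leqslant1$. That leaves at most $C\Gamma_0^q$ possibilities, so
$$
H(\omega_1|D_0,\mu_0,Y_{[0,1]})\leqslant H(c_0)+\mE\log(C\Gamma_0^q)=:H_0<\infty.
$$
Now $\omega_1$ is a function of the two-sided paths $(\Theta,Y)$, and these are measurable with respect to $\bigvee_{j,L}\sO^j_{-L,L}$. By Lemma \ref{info} (i), there are $j$ and $L$ with $H(\omega_1|D_0,\sO^j_{-L,L})\leqslant\e^2$. The chain rule and stationarity give
$$
H(\omega_1,\dots,\omega_K|D_0,\sO^j_{0,K})\leqslant\e^2K+2LH_0.
$$
For each value of $D_0$, list the strings $(\omega_1,\dots,\omega_K)$ whose conditional probability, given this value and $\sO^j_{0,K}$, is at least $e^{-\e K}$. Each list has at most $e^{\e K}$ entries. By Markov's inequality, the true string is listed with probability at least $1-\e-o(1)$.

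\emph{Step 3: conclusion.} Choose a finite set $\mathcal D$ of cubes with $\mP(D_0\in\mathcal D)\geqslant1-\e$. Let $\phi(\cdot|\mu_0)$ be the conditional density of $w_0$, and choose $L'$ with $\mP(\phi(w_0|\mu_0)\leqslant L')\geqslant1-\e$.

A value of $D_0$ and a string determine a set $\mathcal B_K$ once $(\mu_0,Y_{[0,K]})$ is known. Take the union of the sets that come from $\mathcal D$ and the listed strings and that satisfy \eqref{vol}. Intersect it with $\{\phi(\cdot|\mu_0)\leqslant L'\}$, and call the result $\mathcal N$. This set is determined by $(\mu_0,Y^j_{[0,K]})$. For large $K$,
$$
\mP(w_0\in\mathcal N)\geqslant1-4\e,\qquad\int_{\mathcal N}\phi(w|\mu_0)\dif w\leqslant L'|\mathcal D|e^{-K(\chi-(q+3)\e)}.
$$
Since $w_0$ is a function of $X_0$, Lemma \ref{info} (iii) yields
$$
\liminf_{K\to\infty}\frac1KI(X_0;Y^j_{[0,K]}|\mu_0)\geqslant(1-4\e)(\chi-(q+3)\e).
$$
Let $\e\to0$.
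\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
Choose countably many admissible sensors that separate the points of $\mathsf E$. For instance, take $g(x)$ and the functions $\langle\nu,f\rangle$, with $f$ in a countable determining family of bounded Lipschitz functions. Append them one at a time, each infinitely often, to obtain $Y^1,Y^2,\dots$. By the law of large numbers, these observations together determine the path of $\Theta$.

Fix a finite partition of $\cP_2(M)$, and let $\zeta_k$ be the atom containing $\mu_k$. Given $\e>0$, we have $H(\zeta_0|\sY^j_{-L,L})\leqslant\e$ for large $j$ and $L$. Since $\zeta_0,\dots,\zeta_K$ are functions of $\mu_0$,
\begin{equation}\label{fano}
I(\mu_0;Y^j_{[0,K]})\geqslant H(\zeta_0,\dots,\zeta_K)-\e(K+1)-2LH(\zeta_0).
\end{equation}
Taking the supremum over partitions gives $\sup_j\liminf_KK^{-1}I(\mu_0;Y^j_{[0,K]})\geqslant\hks$. Now
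$$
I(\Theta_0;Y^j_{[0,K]})=I(\mu_0;Y^j_{[0,K]})+I(X_0;Y^j_{[0,K]}|\mu_0),
$$
and both terms increase with $j$. By Lemma \ref{lower}, the supremum of $\kappa$ is at least $\hks+\chi$. Theorem \ref{upper} gives the reverse inequality.

A channel of smaller gain is obtained from one of larger gain by scaling and adding independent noise, so $\kappa(\gamma)$ is nondecreasing. An orthogonal transformation turns $j$ independent channels with sensor $g$ into one channel with gain $\sqrt j$ and $j-1$ independent noises. Lemma \ref{lower} therefore gives $\lim_j\kappa(\sqrt j)\geqslant\chi$. If $\hks=0$, Theorem \ref{upper} gives equality.
\end{proof}

\subsection{Analytic systems}

\begin{proposition}\label{analytic}
Assume \Hyp1 and \Hyp2 with $\mathfrak m=\delta_\mu$. Suppose that $M$ is compact and real-analytic, that the coefficients at $\mu$ are real-analytic on $M$, and that $\mu$ has a density $\phi$ with $\int_M\phi\log\phi<\infty$. Then \Hyp3 holds.
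\end{proposition}

\begin{proof}
Write \eqref{inv} as $\dif x=\sum_\alpha B_\alpha\circ\dif N^\alpha$. Let $\mathcal I$ be the ideal generated by the columns of $\sigma_0$ in the Lie algebra generated by the $B_\alpha$. The ring of analytic functions on $M$ is Noetherian \cite{fr}. So finitely many $Z_1,\dots,Z_l\in\mathcal I$ generate a module containing $\mathcal I$, and (a) holds. By the first identity in \eqref{var}, whose proof uses only (a), $E_0$ is contained in the range of $Z(X_0)$.

The opposite inclusion is the usual argument from the probabilistic proof of H\"ormander's theorem \cite{bi}. Condition on $X_0$. By Blumenthal's law, the subspace
$$
E'=\bigcap_{t>0}\operatorname{span}\{J_s^{-1}\sigma_0(\Theta_s)u:\ 0\leqslant s\leqslant t,\ u\in\mR^d\}\subset E_0
$$
is deterministic. Let $e\perp E'$. For each column $B$ of $\sigma_0$, the process $\langle e,J_s^{-1}B(X_s)\rangle$ vanishes up to a positive stopping time. For any vector field $B$,
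$$
\dif\big(J_s^{-1}B(X_s)\big)=\sum_\alpha J_s^{-1}[B_\alpha,B](X_s)\circ\dif N_s^\alpha.
$$
By uniqueness of the semimartingale decomposition, the vanishing passes from $B$ to $[B_\alpha,B]$ for $\alpha\neq0$. Repeating this step shows that the It\^o correction vanishes, and then so does the term with $\alpha=0$. By induction, $e\perp B(X_0)$ for all $B\in\mathcal I$. Hence the range of $Z(X_0)$ is $E_0$.

By analyticity, $Z$ has its maximal rank outside a null set, so that rank is $r$. If $r=0$ we are done. Otherwise, the sum $f$ of the squares of the $r\times r$ minors of $Z$ is a nonzero analytic function, and $\varrho\geqslant\sqrt f/C$. By Weierstrass preparation, $f^{-\e}$ is integrable on $M$ for some $\e>0$. Young's inequality gives $\e\phi\log(1/f)\leqslant\phi\log\phi+f^{-\e}$. Thus $\mE|\log\varrho(X_0)|<\infty$.
\end{proof}

\section{The uniqueness of steady states}\label{secunique}

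In this section we turn the two preceding theorems into a criterion for unique ergodicity.

Adapting \cite{vh2}, we call the system \emph{observable} if there is a Borel set of full $\varpi$-measure such that distinct priors carried by this set give distinct laws of $Y_{[0,\infty)}$. For a sensor that sees only the position, we use the following assumption instead.

\smallskip
\noindent\Hyp4 Either the signal is at equilibrium, or for every $f\in C_b(M)$,
$$
\lim_{t\to\infty}\mE\big|\mE[f(X_t)|\Theta_0]-\langle\mu_t,f\rangle\big|=0.
$$

\begin{theorem}[The stabilizability criterion]\label{unique}
Assume \Hyp1 and \Hyp2.

(i) If the system is stabilizable and observable, its filter is uniquely ergodic.

(ii) If the system is stabilizable and \Hyp4 holds, the filter of the system with gain $\gamma$ is uniquely ergodic for every $\gamma>0$. Moreover, $\mu_t$ is then a function of the observation of that system on $(-\infty,t]$.

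(iii) If $\hks>0$, the filter is not uniquely ergodic, whatever the sensor.

(iv) If $\chi>0$ and \Hyp3 holds, the filter of the system with gain $\gamma$ is not uniquely ergodic for any sufficiently large $\gamma$.

In particular, under \Hyp1--\Hyp4, the filter is uniquely ergodic at every gain $\gamma>0$ if and only if the system is stabilizable.
\end{theorem}

\begin{proof}
(i) Theorem \ref{upper} gives $\kappa=0$. Both $\Lambda_0^\pm$ are a.s.\ carried by any given set of full $\varpi$-measure. So Lemma \ref{kunita} (iii) and observability give $\Lambda_0^+=\Lambda_0^-$.

(ii) Let $\sY$, $\sG$ and $\Lambda^\pm$ refer to the system with gain $\gamma$. Again $\kappa(\gamma)=0$. The appended channel is the sum of $\gamma\int_0^\cdot g(X_s)\dif s$ and an independent Brownian motion. Gaussian characteristic functions do not vanish and $g$ is injective, so the law of this channel determines the law of $X$. By Lemma \ref{kunita} (iii),
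\begin{equation}\label{pred}
\mE[f(X_t)|\sG_0]=\mE[f(X_t)|\sY_{-\infty,0}],\qquad t\geqslant0,\ f\in C_b(M).
\end{equation}
With $t=0$, this says that $\Lambda_0^+$ and $\Lambda_0^-$ have the same position marginal.

We claim that $\mu_0$ is $\sY_{-\infty,0}$-measurable. At equilibrium this is trivial. Otherwise, note that $\sigma(\mu_t)\subset\sG_0\subset\sF_0$. By \eqref{pred}, Jensen's inequality and \Hyp4,
$$
\mE\big|\mE[f(X_t)|\sY_{-\infty,0}]-\langle\mu_t,f\rangle\big|\to0.
$$
So the distance from $\langle\mu_t,f\rangle$ to $L^1(\sY_{-\infty,t})$ tends to zero. By stationarity it does not depend on $t$, which proves the claim. Both $\Lambda_0^\pm$ are therefore the product of their common position marginal with $\delta_{\mu_0}$.

(iii) Suppose that $\Lambda_0^+=\Lambda_0^-$. Then $\kappa=0$. Also the second marginal of $\Lambda_0^-$ is $\delta_{\mu_0}$, so $\mu_0$ is $\sY_{-\infty,0}$-measurable. The estimate \eqref{fano} then holds with $Y$ in place of $Y^j$ and gives $\kappa\geqslant\hks$. Hence $\hks=0$.

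(iv) By Theorem \ref{formula}, $\kappa(\gamma)>0$ for all large $\gamma$. Apply Lemma \ref{kunita}.
\end{proof}

Together with Proposition \ref{analytic}, the two theorems give the following statement, which has no assumption on ranks or mixing.

\begin{corollary}\label{analyticcor}
Under the assumptions of Proposition \ref{analytic}, $\lim_{\gamma\to\infty}\kappa(\gamma)=\sum_i\lambda_i^+$. The filter is uniquely ergodic at every gain $\gamma>0$ if and only if no uncontrollable exponent is positive.
\end{corollary}

Each of the next two examples isolates one term of the entropy formula. In both we take $\sigma_1=0$ and $h=0$, and observe through the channel with gain $\gamma$.

\begin{example}
Let $Z$ be a nowhere vanishing smooth vector field on a compact $M$ with $\dim M\geqslant2$. Suppose that its flow $\varphi$ preserves a smooth probability measure and is ergodic. Let
$$
X_t=\varphi_{\beta t+W_t}(X_0),\qquad\beta\geqslant0.
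$$
By the spectral theorem, the Markov semigroup converges strongly in $L^2$ to the mean. But the law of $X_t$ given $X_0$ is carried by one orbit, so the total variation hypothesis of \cite{vh1} fails.

Here \Hyp3 holds with $l=1$ and $Z_1=Z$, and $\chi$ is $\beta$ times the sum of the positive exponents of $\varphi$. So the filter is uniquely ergodic at every gain exactly when $\beta=0$ or $\varphi$ has no positive exponent. For $\beta>0$, this separates the horocycle flow of a compact hyperbolic surface from its geodesic flow. The model is a smooth relative of the random walk in random scenery used in \cite{vh3}.
\end{example}

\begin{example}
Let $f$ be a vector field on $\mR^n$, bounded with all its derivatives, and write $\bar\nu$ for the mean of $\nu$. Take $b(x,\nu)=f(\bar\nu)+\bar\nu-x$ and $\sigma_0=I_n$. The semiflow $S_t$ sends $N(z_0,\frac12I_n)$ to $N(z_t,\frac12I_n)$, where $\dot z=f(z)$, and $X_t-z_t$ is an Ornstein-Uhlenbeck process. Every compactly supported ergodic measure of $\dot z=f(z)$ thus gives a system satisfying \Hyp1--\Hyp4 with $q=0$. At each gain $\gamma>0$, its filter is uniquely ergodic if and only if that measure has zero entropy. In that case, the noisy record of a single particle determines the distribution of the population exactly.
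\end{example}

\section{Conclusion}\label{con}

Under \Hyp1 and \Hyp2, the long-run value of prior information, measured by $\kappa$, is bounded by two quantities. One is the entropy of the flow of distributions. The other is the expansion of the observation-driven equation in the directions that the hidden noise does not reach. Under \Hyp3 their sum is exactly the supremum of $\kappa$ over additional sensors. Under \Hyp3 and \Hyp4 it vanishes exactly when the filter is uniquely ergodic at every gain.

Three limits of these results should be noted. We have not proved the entropy formula for all smooth systems with densities, since \Hyp3 is used to give the code of Lemma \ref{code} finite entropy. When $\hks=0$ and $\chi>0$, we do not locate the gain at which uniqueness is lost. Finally, uniqueness is meant among the invariant laws of the filter with barycenter $\varpi$; we make no claim about other weak solutions of the associated Fokker-Planck equation.

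\end{document}
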